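# Truthful, Sybilproof Wagering within a Polylogarithmic Factor of Parimutuel Welfare

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider self-financed wagering in which risk-neutral players report distributions over finitely many outcomes. Weighted-score mechanisms are truthful and sybilproof, but they at most double a wager. Their Nash welfare can fall below that of a parimutuel market by a factor linear in $\kappa$, the smaller of the number of players and the number of outcomes. We construct a mechanism that loses a factor of only $O(\log^5\kappa)$, for all beliefs and wagers. It is truthful, anonymous, individually rational, never in deficit, and unaffected when players with identical reports split or merge. The mechanism may keep a surplus, and we do not know how to compute its payouts exactly in polynomial time.

**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

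**General Terms:** Economics, Theory

**Keywords:** Wagering mechanisms, parimutuel markets, sybilproofness, fair division

## 1. INTRODUCTION

Suppose that $n$ people each bet a dollar on a race, and each is sure of a different horse. A parimutuel market pays $n$ dollars to the one who is right. Such returns make betting attractive, but the market does not give players an incentive to report their beliefs truthfully [7]. We ask how much of these returns a truthful mechanism can keep when it has no subsidy and cannot verify identities.

Lambert et al. [12, 13] introduced weighted-score mechanisms, which are truthful and sybilproof. In our race they pay the winner less than two dollars. For smooth payouts and scalar reports, Lambert et al. proved that budget balance, anonymity, truthfulness, sybilproofness and normality force a return on investment of at most 100% [12, Corollary 2]. Normality says that a change of report that helps one player cannot help another. Their variant with unbounded returns is not truthful.

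Later work has approached the problem of low stakes from several sides. Freeman et al. [8] showed that truthfulness, individual rationality and the absence of a deficit rule out exact Pareto optimality, and designed a mechanism with higher stakes for binary events. Chen et al. [3] raised the stakes by randomizing, while keeping the expected payouts of weighted scores. Because wagering is equivalent to dividing goods [9], one can also use the partial allocation mechanism of Cole et al. [4]. It is truthful and gives each player at least a $1/e$ fraction of her expected parimutuel payout. However, it is neither individually rational nor sybilproof: two identical players each get back half of their wager, while a lone player gets back all of it. We know of no earlier truthful and sybilproof mechanism whose loss is subpolynomial in $\kappa$.

In this paper we show that a polylogarithmic loss is attainable. We do not require normality and, like Chen et al. [2], we let the principal keep a surplus. After setting up the model in Section 2, we define the *ladder mechanism* in Section 3. In Section 4 we prove that it is truthful, sybilproof, anonymous, individually rational, envy-free and self-financed. Sybilproofness has the meaning given in [12], which concerns accounts with identical reports. In Section 5 we prove that its Nash welfare is within $O(\log^5\kappa)$ of the parimutuel optimum. This is a guarantee for the group, and the constant is large. Section 6 gives a variant with small constants that relaxes individual rationality, and an application to fair division.

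The construction borrows several ideas. We learn prices from random samples [10] of doubling size [1], and charge players by shrinking their winnings [4]. Stakes are set by a cost-sharing rule [14, 10], and disagreement is turned into a surplus [2]. The obstacle is that sampling mechanisms usually exclude the sampled players from the prices they set. Under sybilproofness an excluded player must be treated like any twin of hers, and the twin could then escape by changing her report slightly. Our mechanism excludes nobody. It raises prices just enough that a sampled report never wants a later offer.

## 2. PRELIMINARIES

### 2.1 Model

Let $\Omega$ be a finite set of at least two outcomes. For $x,y\in\mathbb R^\Omega$ we write $\langle x,y\rangle=\sum_\omega x(\omega)y(\omega)$ and $x(A)=\sum_{\omega\in A}x(\omega)$. The indicator of an event $A$ is $\mathbf 1_A$, and $\mathbf 1=\mathbf 1_\Omega$. Maxima and inequalities between vectors are taken coordinatewise.

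Each of $n$ players reports a distribution $r_i$ on $\Omega$ and wagers $m_i>0$. As in [12], players are risk neutral, and their beliefs and wagers are fixed. The *pot* is $M=\sum_i m_i$, and the *share* of player $i$ is $w_i=m_i/M$. We write
$$\mu=\sum_i w_i\delta_{r_i}$$
for the distribution of the report attached to a random dollar. We put $\kappa=\min(n,|\Omega|)$.

*Definition 1.* A *wagering mechanism* maps reports and wagers to *return vectors* $x_1,\dots,x_n\in\mathbb R_+^\Omega$. If $\omega$ occurs, player $i$ is paid $m_ix_i(\omega)$.

When reports are truthful, player $i$ has *expected return* $U_i=\langle r_i,x_i\rangle$.

### 2.2 The Parimutuel Benchmark

A *division of the pot* is a family of vectors $x_i^*\ge0$ with $\sum_iw_ix_i^*\le\mathbf 1$. We write $U_i^*=\langle r_i,x_i^*\rangle$. The *Nash welfare* of the division is $\prod_i(U_i^*)^{w_i}$. Eisenberg and Gale [6] showed that the equilibrium of a parimutuel market maximizes it.

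Every division satisfies
$$\sum_i w_i\max_\omega x_i^*(\omega)\le\kappa. \tag{1}$$
Indeed, each term is at most $1$, and the sum is at most $\sum_\omega\sum_iw_ix_i^*(\omega)\le|\Omega|$. Simply refunding the wagers therefore loses a factor of at most $\kappa$ in Nash welfare. In the race of the introduction, weighted scores lose a factor of at least $\kappa/2$.

## 3. THE LADDER MECHANISM

### 3.1 Tickets

Given a *cap* $b\ge0$, *prices* $\pi\in\mathbb R_+^\Omega$ and an event $A$, the *ticket* on $A$ is the return vector
$$\frac{b\,\mathbf 1_A}{1+b\,\pi(A)}.$$
It pays at most $b$, and pays less when $A$ is expensive. For a distribution $r$ and a number $u>0$, define the *value* of the best ticket and the *excess* by
$$v(r;b,\pi)=\max_{A\subseteq\Omega}\frac{b\,r(A)}{1+b\,\pi(A)},\qquad e(r,u,\pi)=\sum_\omega\Big(\frac{r(\omega)}{u}-\pi(\omega)\Big)^+ .$$

LEMMA 1. *The value $v=v(r;b,\pi)$ is nondecreasing in $b$. For $u>0$, we have $v>u$ if and only if $b\,e(r,u,\pi)>1$. If $v>0$, the ticket on $\{\omega:r(\omega)>v\,\pi(\omega)\}$ attains $v$.*

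PROOF. Each ratio in the definition of $v$ is nondecreasing in $b$. The ratio for $A$, minus $u$, has the sign of $b\,(r(A)/u-\pi(A))-1$. The maximum of this last expression is $b\,e(r,u,\pi)-1$, attained at $A=\{r>u\pi\}$. This gives the second claim, and taking $u=v$ gives the third. □

### 3.2 The Ladder

The ladder is a random sequence of ticket offers. Each report keeps its dollar or exchanges it for the best ticket ever offered. The function $u_t$ records the best value available up to round $t$.

*Definition 2.* For $t\ge0$, let $B_t$ be a batch of $2^t$ reports, with all draws made independently from $\mu$. Members of a batch are counted with multiplicity. Write $B_0=\{s_0\}$, and set $u_0\equiv1$, $\pi_1=s_0$ and $c_t=200t^3$. In each round $t\ge1$:

1. Put $e_t(r)=e(r,u_{t-1}(r),\pi_t)$. Say that $r$ *wants* the cap $b$ if $b\,e_t(r)>1$.
2. Let $b_t$ be the largest integer $b\ge0$ that is wanted by at least $c_tb$ members of $B_t$.
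3. Offer all tickets with cap $b_t$ and prices $\pi_t$, and put $u_t(r)=\max\{u_{t-1}(r),v(r;b_t,\pi_t)\}$ for every $r$.
4. Raise the prices to
$$\pi_{t+1}=\max\Big\{\pi_t,\ \max_{s\in B_t}\frac{s}{u_t(s)}\Big\}.$$

Note that $b_t\le2^t/c_t$. By Lemma 1, a report wants $b$ exactly when some ticket with cap $b$ and prices $\pi_t$ improves on all its earlier options. The purpose of step 4 is the following fact.

LEMMA 2. *If $s\in B_t$ for some $t\ge0$, then $u_{t'}(s)=u_t(s)$ for all $t'>t$.*

PROOF. For $t'>t$ we have $\pi_{t'}\ge s/u_t(s)$, so $e(s,u_t(s),\pi_{t'})=0$. By Lemma 1, no ticket of round $t'$ is worth more than $u_t(s)$ to $s$. □

Almost surely every submitted report $r$ is drawn, so $u_t(r)$ reaches a final value $u_\infty(r)$. We assign to $r$ a vector $y(r)$ as follows.

* If $u_\infty(r)=1$, then $y(r)=\mathbf 1$.
* Otherwise, let $t$ be the first round with $u_t(r)=u_\infty(r)$. Then $y(r)$ is the ticket of round $t$ on the event $\{r>u_t(r)\pi_t\}$.

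In both cases $\langle r,y(r)\rangle=u_\infty(r)$. If $r$ is first drawn in round $\tau$, then $y(r)\le2^\tau\mathbf 1$. Since $\Pr[\tau>t]\le(1-\mu\{r\})^{2^t}$, the expectation $\mathbb E\,y(r)$ is finite.

### 3.3 Payouts

We add two small bets to the ladder. The first covers a residual deficit. For distributions $r$ and $s$, let $d=d(r,s)=\sum_\omega(r(\omega)-s(\omega))^+$ be their total variation distance. Let $h(\omega)$ equal $1$, $1/2$ or $0$ according as $r(\omega)$ is greater than, equal to or less than $s(\omega)$. Define
$$z(r,s)=3d^2\big(h-\langle s,h\rangle\mathbf 1\big)-2d^3\,\mathbf 1 .$$

The second bet makes truthfulness strict. It is the weighted-score bet of [12] with the Brier score $\sigma(r)(\omega)=1-\frac12\|r-\mathbf 1_{\{\omega\}}\|_2^2$, which is strictly proper and lies in $[0,1]$.

*Definition 3.* The *ladder mechanism* has return vectors
$$x_i=\mathbf 1+\frac12\big(\mathbb E\,y(r_i)-\mathbf 1\big)+\frac18\sum_jw_j\,z(r_i,r_j)+\frac14\Big(\sigma(r_i)-\sum_jw_j\sigma(r_j)\Big). \tag{2}$$

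The mechanism is deterministic, as the random batches enter only through an expectation.

## 4. MECHANISM PROPERTIES

### 4.1 Desirable Properties

Apart from the last, the following properties come from [12], with budget balance relaxed to an inequality.

SELF-FINANCING. $\sum_iw_ix_i\le\mathbf 1$, so the payouts never exceed the pot.

ANONYMITY. Permuting the players permutes their payouts.

SYBILPROOFNESS. Suppose that players with identical reports redistribute their wagers among themselves, possibly opening or closing accounts. Then their total payout and the payout of every other player are unchanged on every outcome.

TRUTHFULNESS. If $n\ge2$, a player with belief $p$ uniquely maximizes $\langle p,x_i\rangle$ by reporting $p$, whatever the wagers and the other reports.

INDIVIDUAL RATIONALITY. $U_i\ge1$ for every player.

ENVY-FREENESS. $\langle r_i,x_i\rangle\ge\langle r_i,x_j\rangle$ for all players $i$ and $j$.

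### 4.2 Attributes of the Ladder Mechanism

THEOREM 1. *The ladder mechanism has nonnegative payouts and is:*

1. *Anonymous and sybilproof,*
2. *Truthful,*
3. *Individually rational and envy-free,*
4. *Self-financed.*

The proof rests on two lemmas. The first shows that the bet $z$ is truthful and collects money whenever players disagree. The second shows that the ladder loses little by comparison. Both involve the quantity
$$D=\sum_{i,j}w_iw_j\,d(r_i,r_j)^3 .$$

LEMMA 3. *For all distributions $p,r,s$:*

(a) $\langle p,z(r,s)\rangle\le d(p,s)^3$, *with equality if $r=p$;*

(b) $z(s,s)=0$ *and* $z(r,s)\ge-2\cdot\mathbf 1$;

(c) $z(r,s)+z(s,r)=-d(r,s)^3\,\mathbf 1$.

*In particular, $\sum_{i,j}w_iw_jz(r_i,r_j)=-\frac12D\,\mathbf 1$.*

PROOF. Put $a=d(p,s)$. Since $0\le h\le\mathbf 1$, we have $\langle p-s,h\rangle\le a$, with equality if $r=p$. Hence
$$\langle p,z(r,s)\rangle\le3d^2a-2d^3=a^3-(a-d)^2(a+2d),$$
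which gives (a).

For (b), note that $\langle s,h\rangle=\langle r,h\rangle-d\le1-d$. Every coordinate of $z(r,s)$ is therefore at least $-(3d^2-d^3)\ge-2$. When $r=s$, we have $d=0$ and so $z=0$.

For (c), exchanging $r$ and $s$ replaces $h$ by $\mathbf 1-h$, and $\langle s,h\rangle+\langle r,\mathbf 1-h\rangle=1-d$. The sum of the two vectors is thus $(3d^3-4d^3)\mathbf 1$. □

LEMMA 4. *For every outcome $\omega$,*
$$\sum_iw_i\big(\mathbb E\,y(r_i)(\omega)-1\big)\le\frac D{20}.$$

PROOF. Fix $\omega$. Let $W_t$ be the set of reports that want $b_t$ in round $t$, and let
$$X_t=\{r:\ r(\omega)>u_{t-1}(r)\,\pi_t(\omega)\}.$$
We proceed in three steps.

STEP 1: Dividing the deficit among the rounds.

Let $F=\mu\{r:u_\infty(r)>1\}$ be the share of the pot that is exchanged for tickets. Suppose that $y(r)$ is a ticket of round $t$ that pays on $\omega$. Then $r\in W_t\cap X_t$, and the ticket pays at most $b_t$. Moreover, $\mu(W_t)\le F$ for every $t$, and $\sum_{t\ge1}\frac1{t(t+1)}=1$. Therefore
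$$\sum_iw_i\big(y(r_i)(\omega)-1\big)\le\sum_{t\ge1}\Big[b_t\,\mu(W_t\cap X_t)-\frac{\mu(W_t)}{t(t+1)}\Big]. \tag{3}$$

Call round $t$ *good* if
$$\mu(X_t)\le\frac{12t}{2^t}\qquad\text{and}\qquad\mu(W_t)\ge\frac{24t^3b_t}{2^t}. \tag{4}$$
In a good round, $b_t\mu(X_t)\le\mu(W_t)/(2t^2)$. Since $2t^2\ge t(t+1)$, the corresponding term of (3) is nonpositive.

STEP 2: Bad rounds are rare.

We bound the probability that each inequality in (4) fails, conditionally on $s_0$.

For the first, put $\varepsilon=12t/2^t$. We may assume $\varepsilon<1$, which forces $t\ge2$. Condition on $B_0,\dots,B_{t-2}$. For each possible value $b$ of $b_{t-1}$, the function
$$f_b(r)=\frac{r(\omega)}{\max\{u_{t-2}(r),\,v(r;b,\pi_{t-1})\}}$$
is then fixed. By the price update, for $b=b_{t-1}$ we have
$$X_t\subseteq\Big\{r:\ f_b(r)>\max_{s\in B_{t-1}}f_b(s)\Big\}.$$
For fixed $b$, let $\theta$ be the largest number with $\mu\{f_b\ge\theta\}>\varepsilon$. It exists because $\mu$ has finite support, and it satisfies $\mu\{f_b>\theta\}\le\varepsilon$. So the set on the right has mass above $\varepsilon$ only if no member of $B_{t-1}$ lies in $\{f_b\ge\theta\}$. This has probability at most $(1-\varepsilon)^{2^{t-1}}\le e^{-6t}$. There are at most $2^{t-1}$ possible values of $b$, so the first inequality fails with probability at most $2^{t-1}e^{-6t}$.

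For the second inequality, condition on $B_0,\dots,B_{t-1}$. This fixes the mass $p_b$ of the reports that want each cap $b$ in round $t$. If the inequality fails, then some $b\ge1$ with $p_b<24t^3b/2^t$ is wanted by at least $k=200t^3b$ members of $B_t$. For a given such $b$, this has probability at most
$$\binom{2^t}{k}p_b^k\le\Big(\frac{e\,2^tp_b}{k}\Big)^k\le(0.12\,e)^k\le e^{-k}.$$
Summing over $b\ge1$ gives at most $2e^{-200t^3}$.

STEP 3: Bad rounds cost little when players nearly agree.

Since $u_{t-1}\ge1$ and $\pi_t\ge s_0$, we have $e_t(r)\le d(r,s_0)$. Every $r\in W_t$ thus satisfies $b_t\,d(r,s_0)>1$. With $D(s_0)=\sum_iw_i\,d(r_i,s_0)^3$, this gives $\mu(W_t)\le b_t^3D(s_0)$. Hence the $t$-th term of (3) is always at most $b_t^4D(s_0)\le16^tD(s_0)$.

By Steps 1 and 2, the expectation of the left side of (3) given $s_0$ is at most
$$D(s_0)\sum_{t\ge1}16^t\big(2^{t-1}e^{-6t}+2e^{-200t^3}\big)\le\frac{D(s_0)}{20},$$
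where we used $32e^{-6}<0.08$. Finally, $\mathbb E\,D(s_0)=D$. □

PROOF (THEOREM 1). The three bets in (2) lose at most $1/2$, $1/4$ and $1/4$ per dollar, so payouts are nonnegative. We take the four claims in turn.

**(1) Anonymity and sybilproofness.** The vector $x_i$ is a function of $r_i$ and $\mu$ alone. Neither renaming players nor moving wagers between identical reports changes $\mu$.

**(2) Truthfulness.** Fix a player $i$ with belief $p$. Generate the batches by drawing players, with probabilities $w_j$, and reading off their reports. The sequence of players does not depend on any report. We show that for almost every such sequence, no report $s$ makes $\langle p,y(s)\rangle$ larger than the truthful report does.

Let $\tau$ be the first round in which player $i$ is drawn. If $\tau=0$, then by Lemma 2 she is assigned $\mathbf 1$ whatever she reports. Suppose that $\tau\ge1$. Her report affects neither the offers of earlier rounds, nor the function $u_{\tau-1}$, nor the prices $\pi_\tau$. It may affect the cap of round $\tau$, which we denote by $b(s)$ when she reports $s$.

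By Lemma 2, the report $s$ is assigned $\mathbf 1$ or a ticket of some round $t\le\tau$. Hence
$$\langle p,y(s)\rangle\le\max\{u_{\tau-1}(p),\ v(p;b(s),\pi_\tau)\}, \tag{5}$$
with equality when $s=p$.

If the maximum in (5) equals $u_{\tau-1}(p)$, the truthful report does at least as well. Otherwise $p$ wants $b(s)$, by Lemma 1. Replacing $s$ by $p$ in all her places in $B_\tau$ then cannot reduce the number of members who want $b(s)$. Thus $b(p)\ge b(s)$. Since $v$ is nondecreasing in the cap, the truthful report again does at least as well.

In the second bet of (2), the term $j=i$ vanishes for every report. By Lemma 3(a), reporting $p$ maximizes the expectation of every other term. In the third bet, her own score has coefficient $(1-w_i)/4>0$, so reporting $p$ is uniquely optimal.

**(3) Individual rationality and envy-freeness.** Under $r_i$, the second and third bets of player $i$ have nonnegative expectation, by Lemma 3(a) and the properness of $\sigma$. Therefore
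$$U_i\ge\tfrac12\big(1+\mathbb E\,u_\infty(r_i)\big)\ge1. \tag{6}$$
For envy-freeness, $y(r_j)$ is either $\mathbf 1$ or a ticket offered in some round. It is therefore worth at most $u_\infty(r_i)$ under $r_i$. The other two bets are again covered by Lemma 3(a) and the properness of $\sigma$.

**(4) Self-financing.** The third bet sums to zero over the players. By Lemmas 3 and 4, for every $\omega$,
$$\sum_iw_ix_i(\omega)\le1+\frac D{40}-\frac D{16}\le1.\qquad\square$$

## 5. RETURNS OF THE LADDER MECHANISM

We now compare the ladder mechanism with an arbitrary division of the pot. We bound the wager-weighted average of the factors by which the players would gain from switching to it. This is the criterion of proportional fairness [11], in the approximate form used in [5]. Throughout this section $n\ge2$.

### 5.1 Bounding the Prices

Let $\bar e_t(r)=e(r,u_t(r),\pi_t)$ be the excess that remains after the offer of round $t$. It controls how far prices rise.

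LEMMA 5. *For every $t\ge1$,*
$$\sum_{s\in B_t}\bar e_t(s)\le600t^4\qquad\text{and}\qquad\mathbb E\sum_iw_i\,\bar e_t(r_i)\le\frac{600t^4}{2^t}.$$

PROOF. We have $\bar e_t\le e_t\le1$. Lemma 1 also gives $b_t\,\bar e_t\le1$.

Suppose that at least $j-1$ members $s$ of $B_t$ satisfy $e_t(s)\ge e_t(r)$. We claim that
$$\bar e_t(r)\le\phi(j),\qquad\text{where}\quad\phi(j)=\frac1{\max\{1,\lfloor(j-1)/c_t\rfloor\}}. \tag{7}$$
Let $b=\lfloor(j-1)/c_t\rfloor$. The claim is immediate if $b=0$ or $e_t(r)\le1/b$. Otherwise those members, of whom there are at least $c_tb$, all want $b$. Then $b_t\ge b$, and so $\bar e_t(r)\le1/b$.

Grouping the indices in blocks of length $c_t$ gives
$$\sum_{j=1}^{2^t+1}\phi(j)\le c_t\Big(1+\sum_{b=1}^{2^t}\frac1b\Big)\le c_t(t+2)\le600t^4.$$
For the first inequality of the lemma, sort $B_t$ by decreasing $e_t$ and apply (7) to each member.

For the second, condition on the earlier batches, which fix $e_t$. Draw one further report $r$ from $\mu$. Sort it together with $B_t$ by decreasing $e_t$, breaking ties at random. Its rank $j$ is uniform on $\{1,\dots,2^t+1\}$, and (7) applies to it. Averaging over $j$ finishes the proof. □

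### 5.2 The Main Guarantee

For $L\ge2$, let $\alpha(L)=1500\lceil\log_2L\rceil^5$.

THEOREM 2. *Let $x^*$ be a division of the pot that never multiplies a wager by more than $L$, where $L\ge2$. The expected returns of the ladder mechanism satisfy*
$$\sum_iw_i\,\frac{U_i^*}{U_i}\le\alpha(L).$$

The mechanism does not depend on $L$, so the bound holds for all $L$ at once. It has the following consequences.

COROLLARY 1. *For all reports and wagers, the Nash welfare of the ladder mechanism is at least the parimutuel optimum divided by $e\,(1+\alpha(\kappa^2))=O(\log^5\kappa)$.*

COROLLARY 2. *Let $N=M/\min_im_i$, which equals $n$ for equal wagers.*

(a) *For every $\varepsilon\in(0,1)$, players holding at least a $1-\varepsilon$ share of the pot each expect at least $\varepsilon/\alpha(N)$ times their expected parimutuel payout.*

(b) *No group can withdraw and divide its own wagers so that every member expects more than $\alpha(N)$ times her expected return in the mechanism.*

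In the race of the introduction, part (a) shows that at least half of the players are paid at least $n/(2\alpha(n))$ dollars if they are right. In particular, the return on investment is unbounded.

PROOF (THEOREM 2). Let $T=\lceil\log_2L\rceil$. The price update gives $\pi_{t+1}(\Omega)\le\pi_t(\Omega)+\sum_{s\in B_t}\bar e_t(s)$. By Lemma 5, for every realization of the batches,
$$\pi_T(\Omega)\le1+600\sum_{t<T}t^4\le1+120T^5.$$

For each player, the definition of the excess and the bound $x_i^*\le L\mathbf 1$ give
$$\frac{\langle r_i,x_i^*\rangle}{u_T(r_i)}\le\langle\pi_T,x_i^*\rangle+L\,\bar e_T(r_i).$$
Multiply by $w_i$, sum over the players, and take expectations. Using $\sum_iw_ix_i^*\le\mathbf 1$, Lemma 5 and $L\le2^T$, we obtain
$$\sum_iw_iU_i^*\;\mathbb E\frac1{u_T(r_i)}\le1+120T^5+600T^4\le721T^5.$$
By (6) and Jensen's inequality,
$$\frac1{U_i}\le\frac2{\mathbb E\,u_T(r_i)}\le2\,\mathbb E\frac1{u_T(r_i)}.$$
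The theorem follows. □

PROOF (COROLLARY 1). Let $x^*$ maximize Nash welfare. Put $a_i=\max_\omega x_i^*(\omega)$, $L=\kappa^2$ and $S=\{i:a_i\le L\}$.

For $i\notin S$ we have $U_i^*/U_i\le a_i$, by individual rationality. The function $(\ln a)/a$ decreases for $a\ge4$, so (1) gives
$$\sum_{i\notin S}w_i\ln\frac{U_i^*}{U_i}\le\frac{\ln L}{L}\sum_iw_ia_i\le\frac{2\ln\kappa}{\kappa}\le1.$$

Now apply Theorem 2 to the division that agrees with $x^*$ on $S$ and pays nothing outside $S$. By concavity of the logarithm,
$$\sum_{i\in S}w_i\ln\frac{U_i^*}{U_i}\le\ln\Big(\sum_{i\notin S}w_i+\sum_{i\in S}w_i\frac{U_i^*}{U_i}\Big)\le\ln(1+\alpha(L)).$$
Adding the two bounds proves the corollary. □

PROOF (COROLLARY 2). Every division satisfies $x_i^*(\omega)\le1/w_i\le N$, so Theorem 2 applies with $L=N$. Part (a) follows by Markov's inequality.

For (b), suppose that a group $S$ with total share $w_S$ chooses return vectors $x_i'\ge0$ with $\sum_{i\in S}w_ix_i'\le w_S\mathbf 1$. The vectors $x_i'/w_S$, with zero for the other players, form a division of the pot. Hence
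$$\sum_{i\in S}\frac{w_i}{w_S}\cdot\frac{\langle r_i,x_i'\rangle}{U_i}\le\alpha(N).$$
Some member therefore gains a factor of at most $\alpha(N)$. □

## 6. EXTENSIONS

### 6.1 Wagering with a Take-Out

Much of the ladder's complexity comes from individual rationality. Racetracks do not offer this guarantee, since they withhold part of the pot. If we too may withhold a fraction $\delta\in(0,1)$, a simpler ladder gives a better bound.

Fix an integer $q\ge1$ and let $H=\sum_{j=1}^q1/j$. Start from $\pi_1=0$ and $u_0\equiv0$. In round $t\ge1$, use the fixed cap $b_t=\min(t,q)/(2H)$ and a batch consisting of one draw $s_t$. Keep steps 3 and 4 of Definition 2. Every report $r$ is assigned the ticket $y(r)$ of the first round that attains $u_\infty(r)$, on the same event as before. The returns are
$$x_i=(1-\delta)\Big(\mathbf 1+\sigma(r_i)-\sum_jw_j\sigma(r_j)\Big)+\delta\,\mathbb E\,y(r_i).$$

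THEOREM 3. *This mechanism is anonymous, sybilproof, truthful and self-financed, and $U_i\ge1-\delta$ for every player. If $n\le q$, then for all wagers and every division of the pot,*
$$\sum_iw_i\,\frac{U_i^*}{U_i}\le\frac{2H^2}{\delta}.$$

PROOF. The vector $x_i$ is nonnegative and depends only on $r_i$ and $\mu$, which gives anonymity and sybilproofness. Lemma 2 still holds. A player first drawn in round $\tau$ is therefore assigned the best ticket for her report among rounds $1,\dots,\tau$, and none of these offers depends on her report. Together with the weighted-score term, this gives truthfulness and
$$U_i\ge1-\delta+\delta\,\mathbb E\,u_\infty(r_i).$$

For self-financing, fix $\omega$. Put $f_t(r)=r(\omega)/u_t(r)$ and $Y_t=\{r:f_t(r)>\pi_t(\omega)\}$. Both are determined before $s_t$ is drawn, and
$$Y_{t+1}\subseteq\{r\in Y_t:f_t(r)>f_t(s_t)\}.$$
Two independent draws $r,s$ both lie in $Y_t$ and satisfy $f_t(r)\le f_t(s)$ with probability at least $\mu(Y_t)^2/2$. By Jensen's inequality, $\eta_t=\mathbb E\,\mu(Y_t)$ satisfies $\eta_{t+1}\le\eta_t-\eta_t^2/2$. Induction gives $\eta_t\le2/(t+1)$.

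If $y(r)$ is a ticket of round $t$ that pays on $\omega$, then it pays at most $b_t$, and $r$ lies in all of $Y_1,\dots,Y_t$. With $b_0=0$, it follows that
$$\sum_iw_i\,\mathbb E\,y(r_i)(\omega)\le\sum_{t\ge1}(b_t-b_{t-1})\,\eta_t\le\frac1H\sum_{t=1}^q\frac1{t+1}\le1.$$

For the last claim, prices rise only when a report is drawn for the first time. If this happens in round $t$, their total rises by at most $1/b_t$, by Lemma 1. The $j$-th new report appears no earlier than round $j$. The final prices therefore satisfy
$$\pi_\infty(\Omega)\le\sum_{j=1}^n\frac1{b_j}\le2H^2.$$
Since $r_i/u_\infty(r_i)\le\pi_\infty$ for every player, we get $\sum_iw_iU_i^*/u_\infty(r_i)\le2H^2$. Taking expectations and applying Jensen's inequality completes the proof. □

### 6.2 Fair Division

Following [9], read each outcome as a divisible good, $r_i$ as a normalized additive valuation, and $w_i$ as an entitlement. Agent $i$ receives the fraction $w_ix_i(\omega)$ of good $\omega$. Individual rationality then becomes proportionality.

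Theorem 1 and Corollary 1 thus give a truthful allocation rule without money that is proportional and envy-free for arbitrary entitlements. Its weighted Nash welfare is within $O(\log^5\kappa)$ of the optimum, and it is unaffected when agents with the same valuation split or merge. The rule may leave part of each good unallocated.

## 7. CONCLUSION

We have shown that truthfulness and sybilproofness do not confine wagering to low returns. If normality is not required and the principal may keep a surplus, the worst-case loss in Nash welfare drops from linear to polylogarithmic in $\kappa$. Individual rationality is preserved, and no subsidy is needed.

Several questions remain. We have not proved that the loss must grow with $\kappa$, nor that keeping a surplus is necessary. Our guarantees cover most of the pot and need not cover every player. We have not addressed players who submit different reports under different names. Finally, the constants in Theorem 2 are too large for small groups, and the payouts are expectations over many runs of the ladder. A single run is already truthful and individually rational, but we have proved self-financing only for the average. A polynomial-time mechanism with the same exact guarantees would be a natural next step.

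## 8. REFERENCES

[1] S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 62(4), 2014.

[2] Y. Chen, N. Devanur, D. Pennock, and J. Wortman Vaughan. Removing arbitrage from wagering mechanisms. In *ACM Conference on Economics and Computation*, 2014.

[3] Y. Chen, Y. Liu, and J. Wang. Randomized wagering mechanisms. In *AAAI*, 2019. arXiv:1809.04136.

[4] R. Cole, V. Gkatzelis, and G. Goel. Mechanism design for fair division: Allocating divisible items without payments. In *ACM Conference on Electronic Commerce*, 2013.

[5] S. Ebadian, A. Kahng, D. Peters, and N. Shah. Optimized distortion and proportional fairness in voting. In *ACM Conference on Economics and Computation*, 2022.

[6] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30(1), 1959.

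[7] R. Freeman and D. Pennock. An axiomatic view of the parimutuel consensus mechanism. In *IJCAI*, 2018.

[8] R. Freeman, D. Pennock, and J. Wortman Vaughan. The double clinching auction for wagering. In *ACM Conference on Economics and Computation*, 2017.

[9] R. Freeman, J. Witkowski, J. Wortman Vaughan, and D. Pennock. An equivalence between fair division and wagering mechanisms. *Management Science*, 2024.

[10] A. Goldberg, J. Hartline, A. Karlin, M. Saks, and A. Wright. Competitive auctions. *Games and Economic Behavior*, 55(2), 2006.

[11] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8(1), 1997.

[12] N. Lambert, J. Langford, J. Wortman, Y. Chen, D. Reeves, Y. Shoham, and D. Pennock. Self-financed wagering mechanisms for forecasting. In *ACM Conference on Electronic Commerce*, 2008.

[13] N. Lambert, J. Langford, J. Wortman Vaughan, Y. Chen, D. Reeves, Y. Shoham, and D. Pennock. An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory*, 156, 2015.

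[14] H. Moulin. Incremental cost sharing: Characterization by coalition strategy-proofness. *Social Choice and Welfare*, 16(2), 1999.
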